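# Marginal Wasserstein Bounds in the Mean for Lipschitz Risk Measures and Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The error of an empirical estimate in stochastic programming has often been bounded by the sum of the Wasserstein distances between the true and the empirical marginals. This bound ignores dependence and can fail for individual samples. We ask whether it holds in the mean, assuming independent observations with finite first moments. For the whole distribution of a fixed Lipschitz loss, and hence for every Wasserstein-Lipschitz risk measure of that loss, it does, and the best universal constant is 32/27. For optimal values of convex problems built from such losses, with a deterministic feasible set, $n$ variables and $N$ observations, the best constant has order $\sqrt{\min(n,N)}$. For every common marginal distribution we also find the largest mean error over all dimensions and dependence structures, exactly in the first case and up to absolute constants in the second.

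**Keywords** Stochastic programming, empirical estimates, risk measures, Wasserstein metric, marginal distributions, heavy tails, sharp constants

**JEL classification** C44

**AMS classification** 90C15, 60E15

## 1. Introduction

Consider a random vector $\xi=(\xi_1,\dots,\xi_s)$ with finite first moments, distribution function $F$ and marginals $F_1,\dots,F_s$. Given a nonempty deterministic set $X\subset R^n$ and an objective $f(x,F)$, we are interested in the value

$$\varphi(F)=\inf\{f(x,F)\mid x\in X\}.\tag{1}$$

Three kinds of objective serve as examples.

(i) The expected loss $f(x,F)=\mathsf E_F\,g(x,\xi)$, which is linear in $F$.

(ii) A risk measure of the loss $g(x,\xi)$, such as Conditional Value-at-Risk or the mean absolute deviation.

(iii) The composite objective of Kaňková (2013),
$$f(x,F)=\mathsf E_F\,\overline g_0\big(x,\xi,\mathsf E_F h(x,\xi)\big).\tag{2}$$

In practice $F$ is replaced by the empirical distribution function $F^N$ of $N$ observations. Kaňková (2013, Proposition 2) studies the resulting error, for data that are Lipschitz in $\xi$, through the *marginal bound*

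$$|f(x,F^N)-f(x,F)|\le \hat C\,T_N,\qquad T_N=\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i^N(t)-F_i(t)|\,dt,\tag{3}$$

and through its analogue for optimal values. The bound is attractive because $T_N$ is well understood for both thin and heavy tails. It also avoids the $s$-dimensional Wasserstein distance, which for absolutely continuous $F$ cannot decrease faster than $N^{-1/s}$ (Dudley 1969).

A marginal bound is valid for two distributions with a common copula (see Alfonsi and Jourdain 2014). However, $F^N$ and $F$ need not have one, and (3) can fail. Let $\xi$ be uniform on $\{0,1\}^2$, let $g(z)=|z_1-z_2|$, and suppose that the sample is $(0,0),(1,1)$. Then $T_2=0$, while the expected loss is estimated with error $1/2$.

Convergence rates, however, need only a comparison of mean errors. We therefore ask: **does the marginal bound become true after taking expectations, and with what constant?** Write $L$ for the Lipschitz constant with respect to the random factor (Assumption B.1 below). The answers are as follows.

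- For a fixed decision the mean error is at most $\frac{32}{27}L\,\mathsf ET_N$, and $32/27$ is optimal for the class B.1 (Theorem 1). For equal marginals, Theorem 2 gives the exact worst case over all dimensions and dependence structures.
- For the optimal value of a convex problem the mean error is at most $11\sqrt{\min(n,N)}\,L\,\mathsf ET_N$, and this order is optimal (Theorems 3 and 4).

The constants do not depend on $s$, on the copula, on the tails or on the size of $X$.

Several earlier results are close to ours. For a plain expectation at a fixed decision, standard symmetrization and contraction give the constant 2. Prashanth and Bhat (2022) control empirical risk measures by the Wasserstein error of the scalar loss. Bobkov and Ledoux (2019) determine the mean of that error up to absolute constants, in terms of the loss distribution. We bound it sharply in terms of the marginals of $\xi$.

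Finite-sample bounds for optimal values are given, e.g., by Guigues et al. (2017), Oliveira and Thompson (2023) and, for risk measures, Bartl and Tangpi (2023). These bounds involve the size of the feasible set or quantitative regularity in $x$, together with integrability beyond the first moment. Here the Lipschitz condition in $\xi$ and convexity in $x$ replace those requirements. The tools borrowed for the proofs are credited where they are used.

## 2. Some definitions and auxiliary assertions

Let $\mathcal M_1(R^s)$ be the set of distribution functions on $R^s$ with finite first moments. We write $\|\cdot\|_1$ for the $\mathcal L_1$ norm and $\operatorname{Lip}(g)$ for the Lipschitz constant of $g:R^s\to R$ in this norm. If $\zeta$ has distribution function $G$, then $G_g$ denotes that of $g(\zeta)$.

**Definition 1.** *The Wasserstein distance of $H,H'\in\mathcal M_1(R)$ is* $W(H,H')=\int|H(t)-H'(t)|\,dt$.

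Recall that $W(H,H')$ is the minimum of $\mathsf E|Y-Y'|$ over all couplings of $H$ and $H'$. We use two assumptions on the real-valued objective $f$.

**B.1** There is $L>0$ such that, for every $x\in X$ and $G\in\mathcal M_1(R^s)$, there are functions $g_1,\dots,g_m$ with $\sum_l\operatorname{Lip}(g_l)\le L$ and
$$|f(x,G')-f(x,G)|\le\sum_{l=1}^m W(G'_{g_l},G_{g_l})\quad\text{for all }G'\in\mathcal M_1(R^s).$$

**B.2** The set $X$ is convex, $f(\cdot,G)$ is convex for every $G\in\mathcal M_1(R^s)$, and $\varphi(F)>-\infty$.

**Remark 1.** If $\operatorname{Lip}(g(x,\cdot))\le L_z$ for all $x$, then B.1 holds with $L=L_z$ for the expectation, with $L=L_z/(1-\alpha)$ for $CVaR_\alpha$, and with $L=2L_z$ for the mean absolute deviation.

In (2), suppose that $\overline g_0$ has Lipschitz constants $L_z,L_y$ in its last two arguments, and that $\operatorname{Lip}(h_l(x,\cdot))\le L_h^l$. The functions $\overline g_0(x,\cdot,\mathsf E_Gh(x,\xi))$ and $L_yh_l(x,\cdot)$ then give B.1 with $L=L_z+L_y\sum_lL_h^l$. Value-at-Risk and the variance are not covered.

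Under B.1, any coupling $(\zeta,\zeta')$ of $G$ and $G'$ satisfies

$$\sup_{x\in X}|f(x,G)-f(x,G')|\le L\,\mathsf E\|\zeta-\zeta'\|_1.\tag{4}$$

The first proposition performs the reduction to the marginals.

**Proposition 1.** *Let $\psi$ be continuous and concave on $[0,1]$, with $\psi(0)=0$ and $\psi(p)=\psi(1-p)$. For every $F\in\mathcal M_1(R^s)$ and every Lipschitz $g$,*
$$\int\psi(F_g(t))\,dt\le\operatorname{Lip}(g)\sum_{i=1}^s\int\psi(F_i(t))\,dt .$$

**Proof.** Put $\psi_\alpha(p)=\min(p,1-p,\alpha)$ for $0<\alpha\le1/2$. On $(0,1/2)$ the right derivative of $\psi$ is nonnegative and nonincreasing. It therefore equals $\eta((p,1/2])$ for a measure $\eta$, and $\psi=\int\psi_\alpha\,\eta(d\alpha)$. So it suffices to treat $\psi_\alpha$.

For $H\in\mathcal M_1(R)$, the number $\psi_\alpha(H(t))$ is the length of the set $\{u\in(0,\alpha):H^{-1}(u)\le t<H^{-1}(1-u)\}$. Hence

$$\int\psi_\alpha(H(t))\,dt=\int_{1-\alpha}^1H^{-1}(u)\,du-\int_0^\alpha H^{-1}(u)\,du.\tag{5}$$

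After enlarging the probability space, write $g(\xi)=F_g^{-1}(U)$ with $U$ uniform on $(0,1)$. Let $\zeta$ and $\zeta'$ be independent, distributed as $\xi$ given $U>1-\alpha$ and given $U<\alpha$, respectively. By (5),

$$\int\psi_\alpha(F_g(t))\,dt=\alpha\,\mathsf E[g(\zeta)-g(\zeta')]\le\operatorname{Lip}(g)\sum_i\int\alpha P\{\text{exactly one of }\zeta_i,\zeta_i'\text{ is}\le t\}\,dt.$$

The last integrand is at most $\alpha$. It is also at most
$$\alpha P\{\zeta_i\le t\}+\alpha P\{\zeta'_i\le t\}\le F_i(t),$$
because the two conditioning events are disjoint. In the same way it is at most $1-F_i(t)$. Thus it is at most $\psi_\alpha(F_i(t))$. □

For $g(z)=\sum_iz_i$, Proposition 1 is the known subadditivity of signed Choquet integrals (Wang et al. 2020). Up to normalization, (5) is the inter-ES difference of Bellini et al. (2022). If $\psi'$ is bounded, integrating (5) against $\eta$ gives

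$$\int\psi(H(t))\,dt=-\int_0^1H^{-1}(u)\,\psi'(u)\,du.\tag{6}$$

The next lemma is known; for linear functions see Kalai and Vempala (2006).

**Lemma 1.** *Let $X\subset R^n$ be compact and convex with nonempty interior, let $u$ be continuous and convex on $X$, and let $\beta>0$. If $\pi$ is the probability measure on $X$ with density proportional to $e^{-\beta u}$, then $\int u\,d\pi\le\min u+n/\beta$.*

**Proof.** We may assume $\min u=u(0)=0$. Put $Z(\beta)=\int_Xe^{-\beta u}dx$. For $0<\lambda<1$ we have $\lambda X\subset X$ and $u(\lambda x)\le\lambda u(x)$, so $Z(\beta)\ge\lambda^nZ(\lambda\beta)$. Thus $\beta^nZ(\beta)$ is nondecreasing. Its logarithmic derivative is $n/\beta-\int u\,d\pi$. □

## 3. Problem analysis

The only assumption on the data is the following.

**A.1** $F\in\mathcal M_1(R^s)$, the vectors $\xi^1,\xi^2,\dots$ are independent with distribution function $F$, and $F^N$ is determined by $\xi^1,\dots,\xi^N$.

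Let $K$ be binomial with parameters $N,p$, and put $m_N(p)=\mathsf E|K/N-p|$. For $H\in\mathcal M_1(R)$ and an independent sample $Y_1,Y_2,\dots$ from $H$, define

$$w_N(H)=\mathsf EW(H^N,H)=\int m_N(H(t))\,dt,\qquad e_N(H)=\mathsf E\Big|\frac1N\sum_{j=1}^NY_j-\mathsf EY_1\Big|.\tag{7}$$

The integral formula follows from Fubini's theorem. Clearly $e_N\le w_N$ and $\mathsf ET_N=\sum_iw_N(F_i)$. By Jensen's inequality, $e_N$ is nonincreasing and $Ne_N$ is nondecreasing in $N$, and

$$m_N(p)\le\min\big\{2p(1-p),\sqrt{p(1-p)/N}\big\}.\tag{8}$$

De Moivre's formula (see Diaconis and Zabell 1991) states that, for $j=0,\dots,N-1$,

$$m_N(p)=2\binom{N-1}{j}p^{j+1}(1-p)^{N-j},\qquad \frac jN\le p\le\frac{j+1}N.\tag{9}$$

For $N\ge2$ the function $m_N$ is not concave, since its derivative jumps upwards at each interior point $j/N$. We therefore pass to its least concave majorant $\overline m_N$. This majorant is symmetric about $1/2$ and is at most $2p(1-p)$. Hence it satisfies the assumptions of Proposition 1 and has a bounded derivative.

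**Lemma 2.** *For all $N\ge1$ and $p\in[0,1]$, we have $\overline m_N(p)\le\frac{32}{27}m_N(p)$.*

Lemma 2 is proved in the Appendix.

For optimal values we need two more assertions. Let $\tilde\xi^1,\tilde\xi^2,\dots$ be an independent copy of the sample, and put
$$a_j=\|\xi^j-\tilde\xi^j\|_1,\qquad A_k=\Big(\sum_{j=1}^ka_j^2\Big)^{1/2},\qquad R_k=\mathsf EA_k.$$

**Lemma 3.** *Let A.1 hold. Then*

(i) *$\mathsf EA_k^r\le(2\sqrt2)^r\,\mathsf E\big\|\sum_{j\le k}(\xi^j-\mathsf E\xi)\big\|_1^r$ for $r\ge1$; in particular, $R_k\le2\sqrt2\,k\sum_ie_k(F_i)$;*

(ii) *$R_k/\sqrt k$ is nondecreasing in $k$;*

(iii) *$\mathsf E[a_1\min(1,a_1/R_k)]\le2R_k/k$ whenever $R_k>0$.*

**Proof.** (i) For independent uniform signs $\varepsilon_j$, Khintchine's inequality with the constant of Szarek (1976) reads $(\sum_j b_j^2)^{1/2}\le\sqrt2\,\mathsf E|\sum_j\varepsilon_jb_j|$. Together with Minkowski's inequality it gives
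$$A_k\le\sum_i\Big(\sum_j(\xi_i^j-\tilde\xi_i^j)^2\Big)^{1/2}\le\sqrt2\,\mathsf E_\varepsilon\Big\|\sum_j\varepsilon_j(\xi^j-\tilde\xi^j)\Big\|_1.$$
Take $r$-th moments, apply Jensen's inequality, remove the signs by symmetry, and use the triangle inequality.

(ii) For $k\le N$, the number $A_N^2/N$ is the average of the means of $a_j^2$ over all $k$-element subsets of $\{1,\dots,N\}$. The claim follows from concavity of the square root.

(iii) Let $B=(\sum_{j=2}^ka_j^2)^{1/2}$, and read $0/0$ as $0$. The variable $B$ is independent of $a_1$, and $\mathsf EB\le R_k$. By symmetry and Jensen's inequality,
$$R_k=k\,\mathsf E\frac{a_1^2}{A_k}\ge k\,\mathsf E\frac{a_1^2}{a_1+B}\ge k\,\mathsf E\frac{a_1^2}{a_1+R_k}.$$
Now use $\min(1,y)\le2y/(1+y)$ for $y\ge0$. □

The next proof draws the decision from a Gibbs distribution, as in private convex optimization (McSherry and Talwar 2007; Bassily et al. 2014). It then uses stability under the replacement of one observation (Bousquet and Elisseeff 2002). Nonlinear dependence on $F^N$ is handled by the telescoping covariance argument found in Chatterjee (2008).

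**Proposition 2.** *Let A.1, B.1 and B.2 hold, and put $\delta=\sup_{x\in X}\mathsf E|f(x,F^N)-f(x,F)|$. For every $\beta>0$,*

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le2\delta+\frac n\beta+L\,\mathsf E\Big[a_1\min\Big(1,\frac{\beta La_1}{2N}\Big)\Big].\tag{10}$$

**Proof.** By (4), $\varphi(F^N)$ is a finite continuous function of the sample. A finite convex function on $X$ is continuous on the relative interior of $X$, and its infimum there equals its infimum on $X$. Exhaust the relative interior by increasing compact convex sets. By Fatou's lemma, it suffices to treat compact $X$ and objectives continuous in $x$. The case of one point is trivial. Passing to the affine hull can only decrease $n$, so we may assume that $X$ has nonempty interior.

Let $S=(\xi^1,\dots,\xi^N)$, and put
$$u(x,S)=f(x,F^N),\qquad d(x,S)=|f(x,F^N)-f(x,F)|.$$
By (4), replacing $\xi^j$ by $\tilde\xi^j$ changes each of these functions by at most $La_j/N$, whatever the other observations are. Let $\pi_S$ have density proportional to $e^{-\beta u(x,S)}$ on $X$, and let $x^*$ minimize $f(\cdot,F)$. Lemma 1 gives

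$$-d(x^*,S)\le\varphi(F)-\varphi(F^N)\le\frac n\beta+\int d(x,S)\,\pi_S(dx).\tag{11}$$

Since $\mathsf E\,d(x^*,S)\le\delta$, it remains to estimate the mean of the last integral.

Form $S^{(j)}$ from $S$ by replacing the $j$-th observation by its copy, and form $S^{[j]}$ by replacing the first $j$ observations. Put
$$D_j(x)=d(x,S^{[j-1]})-d(x,S^{[j]}).$$
The sample $S^{[N]}$ is independent of $S$. Therefore
$$\mathsf E\int d(x,S)\,\pi_S(dx)\le\delta+\sum_{j=1}^N\mathsf E\int D_j\,d\pi_S.$$
Interchanging $\xi^j$ and $\tilde\xi^j$ turns $D_j$ into $-D_j$ and $S$ into $S^{(j)}$. As $|D_j|\le La_j/N$, we get
$$\mathsf E\int D_j\,d\pi_S=\frac12\,\mathsf E\int D_j\,d(\pi_S-\pi_{S^{(j)}})\le\frac LN\,\mathsf E\Big[a_j\sup_B|\pi_S(B)-\pi_{S^{(j)}}(B)|\Big],$$
where $B$ runs over the Borel subsets of $X$.

To bound the supremum, let $v=u(\cdot,S^{(j)})-u(\cdot,S)$. For $0\le t\le1$, let $\pi^t$ have density proportional to $e^{-\beta(u(\cdot,S)+tv)}$. By the Cauchy–Schwarz inequality,
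$$\Big|\frac d{dt}\pi^t(B)\Big|=\beta\,|\operatorname{Cov}_{\pi^t}(1_B,v)|\le\frac{\beta La_j}{2N}.$$
The supremum is thus at most $\min(1,\beta La_j/(2N))$. Summing over $j$ and using (11), we obtain (10). □

## 4. Main Results

We begin with a fixed decision.

**Theorem 1.** *Let A.1 hold. If $\operatorname{Lip}(g)\le L$, then for every $N$*

$$\mathsf EW(F_g^N,F_g)\le L\sum_{i=1}^s\int\overline m_N(F_i(t))\,dt\le\frac{32}{27}L\,\mathsf ET_N.\tag{12}$$

*If $f$ satisfies B.1, then*

$$\sup_{x\in X}\mathsf E|f(x,F^N)-f(x,F)|\le\frac{32}{27}L\,\mathsf ET_N.\tag{13}$$

*The constant $32/27$ is attained in both statements, with $s=N=2$.*

**Proof.** By (7), the left side of (12) is at most $\int\overline m_N(F_g(t))\,dt$. Proposition 1 and Lemma 2 now give (12). Applying (12) to the functions $g_l$ that B.1 provides for $G=F$ gives (13).

For equality, let $\xi$ take the values $(0,0),(1,1)$ with probability $1/3$ each, and $(0,1),(1,0)$ with probability $1/6$ each. Take $g(z)=z_1+z_2$ and $L=1$. Then $g(\xi)$ is uniform on $\{0,1,2\}$, and (9) gives
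$$\mathsf EW(F_g^2,F_g)=2m_2(1/3)=\frac{16}{27},\qquad \mathsf ET_2=2m_2(1/2)=\frac12.$$
For (13), take $f(x,G)=W(G_g,F_g)$ with this $F$ fixed. □

The first inequality in (12) is sharp for every sample size and every common marginal.

**Theorem 2.** *Let $H\in\mathcal M_1(R)$ and $N\ge1$. Then*
$$\sup\mathsf EW(F_g^N,F_g)=\int\overline m_N(H(t))\,dt,$$
*where the supremum is over all $s$, all $F$ whose marginals equal $H$, and all $g$ with $\operatorname{Lip}(g)\le1/s$. It is approached by the equally weighted portfolios $g(z)=s^{-1}\sum_iz_i$.*

*Consequently, the best constant in $\mathsf EW(F_g^N,F_g)\le c_N\operatorname{Lip}(g)\,\mathsf ET_N$ for a given $N$ is*
$$c_N=\sup_{0<p<1}\frac{\overline m_N(p)}{m_N(p)}.$$
*We have $c_1=1$, $\max_Nc_N=c_2=32/27$, and $\liminf_{N\to\infty}c_N>1.09$.*

**Proof.** The upper bound is (12). For the lower bound, call the components of the open set $\{\overline m_N>m_N\}$ *gaps*. On each gap $\overline m_N$ is affine.

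Let $U$ be uniform on $(0,1)$. If $U$ lies in no gap, put $U_i=U$ for all $i$. Otherwise draw $U_1,U_2,\dots$ independently and uniformly from the gap containing $U$. Every $U_i$ is uniform on $(0,1)$, so $\xi_i=H^{-1}(U_i)$ has distribution function $H$.

By the conditional law of large numbers, $s^{-1}\sum_{i\le s}\xi_i$ converges in mean to $Q(U)$. Here $Q$ is the nondecreasing function obtained by averaging $H^{-1}$ over each gap. Let $H_*$ be the distribution function of $Q(U)$.

Since $Q$ is constant on each gap, $H_*$ takes no value in a gap. Since $\overline m_N'$ is also constant on each gap, (6) yields
$$w_N(H_*)=\int\overline m_N(H_*(t))\,dt=-\int_0^1Q\,\overline m_N'\,du=-\int_0^1H^{-1}\,\overline m_N'\,du=\int\overline m_N(H(t))\,dt.$$
Coupling the samples shows that $|w_N(H')-w_N(H_*)|\le2W(H',H_*)$ for any $H'\in\mathcal M_1(R)$. Letting $s\to\infty$ proves the first assertion.

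Two-point distributions $H$ give the formula for $c_N$. The function $m_1$ is concave, so $c_1=1$, and Theorem 1 gives the maximum. Finally, by (9),
$$c_N\ge\frac{m_N(\frac1{2N})+m_N(\frac3{2N})}{2m_N(\frac1N)}\longrightarrow\frac14e^{1/2}+\frac98e^{-1/2}>1.09.\qquad\square$$

**Remark 2.** For a plain expectation the constant is 1 if $g(\xi)$ is symmetrically distributed about its mean:
$$\mathsf E|\mathsf E_{F^N}g-\mathsf E_Fg|\le\operatorname{Lip}(g)\,\mathsf ET_N.$$
To see this, write $g(\xi^j)=F_g^{-1}(U_j)$ with independent uniform $U_j$. Let $\sigma$ be the sign of $\mathsf E_{F^N}g-\mathsf E_Fg$, and put
$$\psi(p)=\mathsf E\Big[\sigma\Big(p-\frac1N\sum_j1\{U_j\le p\}\Big)\Big].$$
Then $\psi\le m_N$, and $\int\psi(F_g(t))\,dt$ is the mean error. The function $\psi$ is concave because $\sigma$ is nondecreasing in each $U_j$. It is symmetric because replacing every $U_j$ by $1-U_j$ reverses $\sigma$. So Proposition 1 applies.

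We turn to optimal values.

**Theorem 3.** *Let A.1, B.1 and B.2 hold, and put $k=\lceil N/n\rceil$. Then*

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le L\sum_{i=1}^s\Big(\frac{64}{27}w_N(F_i)+6\sqrt2\,e_k(F_i)\Big),\tag{14}$$

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le11\sqrt{\min(n,N)}\;L\,\mathsf ET_N.\tag{15}$$

**Proof.** If $R_k=0$, then $\xi$ is constant and there is nothing to prove. Assume $R_k>0$.

If $n\le N$, take $\beta=2N/(LR_k)$ in (10). Since $k\le2N/n$, we have $n/\beta\le LR_k/k$. By Lemma 3(iii), the last term of (10) is at most $2LR_k/k$. If $n>N$, then $k=1$; the last term is at most $LR_1$, and we let $\beta\to\infty$. In both cases (13) gives
$$\mathsf E|\varphi(F^N)-\varphi(F)|\le\frac{64}{27}L\,\mathsf ET_N+\frac{3LR_k}{k}.$$
Lemma 3(i) now yields (14). By Lemma 3(i) and (ii),
$$\frac{R_k}k\le\sqrt{\frac Nk}\,\frac{R_N}N\le2\sqrt2\,\sqrt{\min(n,N)}\;\mathsf ET_N.$$
Since $64/27+6\sqrt2<11$, (15) follows. □

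The second term of (14) says that optimizing over $n$ variables costs as much as estimating the means of the components from $N/n$ observations. Neither term of (14) can be improved by more than a constant factor.

**Theorem 4.** *Let $H\in\mathcal M_1(R)$, $n,N\ge1$ and $k=\lceil N/n\rceil$. Let $\mathcal E$ be the supremum of $\mathsf E|\varphi(F^N)-\varphi(F)|$ over all $s$, all $F$ whose marginals equal $H$, and all problems in $R^n$ satisfying B.2 and B.1 with $L=1/s$. Then*
$$\frac19\big(w_N(H)+e_k(H)\big)\le\mathcal E\le9\big(w_N(H)+e_k(H)\big).$$
*Moreover, for all $n,N$ there is a convex expected-loss problem satisfying B.1, with $s\le2n$, for which*
$$\mathsf E|\varphi(F^N)-\varphi(F)|\ge\frac1{16}\sqrt{\min(n,N)}\;L\,\mathsf ET_N>0.$$

**Proof.** The upper bound follows from (14). Taking $s=1$ and $f(x,G)=W(G,H)$ shows that $\mathcal E\ge w_N(H)$. For the lower bound it thus suffices to prove $\mathcal E\ge e_k(H)/8$.

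Let $s$ be the power of two with $n<s\le2n$. From a Sylvester–Hadamard matrix choose $b^1,\dots,b^n\in\{-1,1\}^s$, orthogonal to each other and to $(1,\dots,1)$. Let $Y,Y',J$ be independent, with $Y,Y'$ distributed according to $H$ and $J$ uniform on $\{1,\dots,n\}$. Put $\xi_i=Y$ if $b_i^J=1$, and $\xi_i=Y'$ otherwise. All marginals of $\xi$ equal $H$, and the functions $\lambda_l(z)=\langle b^l,z\rangle/s$ satisfy
$$\lambda_l(\xi)=\tfrac12(Y-Y')\,1\{J=l\}.$$

Let $Z$ be the set of points at which at most one $\lambda_l$ is nonzero. For $x\in X=[-\frac12,\frac12]^n$ and $z\in Z$, put $g(x,z)=\sum_lx_l\lambda_l(z)$. For $z,z'\in Z$, at most two terms contribute to $g(x,z)-g(x,z')$, and each has absolute value at most $\|z-z'\|_1/(2s)$. Hence the formula
$$g(x,z)=\sup_{z'\in Z}\big\{g(x,z')-\|z-z'\|_1/s\big\}$$
extends $g$ to $X\times R^s$. The extension is convex in $x$ and $1/s$-Lipschitz in $z$.

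For $f(x,G)=\mathsf E_Gg(x,\cdot)$ we have
$$\varphi(F)=0,\qquad\varphi(F^N)=-\frac1{4N}\sum_{l=1}^n\Big|\sum_{j\le N:\,J_j=l}(Y_j-Y_j')\Big|.$$
Let $K$ and $K'$ be binomial with success probability $1/n$ and with $N$ and $N-1$ trials, respectively. Write $e_j=e_j(H)$ and $e_0=0$. By Jensen's inequality and size-biasing,
$$\mathsf E|\varphi(F^N)|\ge\frac n{4N}\,\mathsf E[Ke_K]=\frac14\,\mathsf E\,e_{1+K'}.$$
The monotonicity of $e_j$ and $je_j$ gives, for $j\ge1$,
$$e_j\ge e_k\min(1,k/j)\ge \frac{k\,e_k}{k+j-1}.$$
As $\mathsf EK'\le k$, Jensen's inequality yields $\mathsf E\,e_{1+K'}\ge e_k/2$. The mean error is therefore at least $e_k/8$.

For the last assertion, let $H$ be uniform on $\{-1,1\}$. Then $0<L\,\mathsf ET_N=e_N\le N^{-1/2}$, while $e_k\ge(2k)^{-1/2}$ by Khintchine's inequality. It remains to note that $N/k\ge\min(n,N)/2$. □

**Remark 3.** Convexity cannot be dropped from Theorem 3. Take the last example with $n=N$, and parametrize its cube by a continuous space-filling curve. The resulting problem has one decision variable, yet its mean error is at least $\sqrt N\,L\,\mathsf ET_N/16$.

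We close with the consequences for rates and for higher moments.

**Corollary 1.** *Let A.1, B.1 and B.2 hold, and put $\Delta_N=|\varphi(F^N)-\varphi(F)|$.*

(i) *If $I=\sum_i\int\sqrt{F_i(1-F_i)}\,dt<\infty$, then $\mathsf E\Delta_N\le11LI\sqrt{n/N}$. This applies whenever $\xi$ has a finite moment of some order greater than 2.*

(ii) *If $P\{|\xi_i|>t\}\le(c/t)^\nu$ for all $i$ and $t>0$, where $1<\nu<2$, then $\mathsf E\Delta_N\le C_\nu Lsc\,(n/N)^{1-1/\nu}$. Here $C_\nu$ depends only on $\nu$.*

(iii) *For every $r\ge2$, $(\mathsf E\Delta_N^r)^{1/r}\le(11\sqrt n+10\sqrt r)\,L\,(\mathsf ET_N^r)^{1/r}$.*

**Proof.** Part (i) follows from (7), (8) and (15).

For (ii), insert (8) into (7) and split the integral at $|t|=cj^{1/\nu}$. This gives $e_j(F_i)\le w_j(F_i)\le C'_\nu c\,j^{1/\nu-1}$ for all $j\ge1$. Now apply (14).

For (iii) we use a consequence of Theorem 2 of Boucheron et al. (2005). If $V$ is an integrable function of independent variables and $V^{(j)}$ is obtained by resampling the $j$-th of them, then for $r\ge2$
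$$(\mathsf E|V-\mathsf EV|^r)^{1/r}\le3.2\sqrt r\,\Big(\mathsf E\Big[\sum_j(V-V^{(j)})^2\Big]^{r/2}\Big)^{1/r}.$$
For $V=\varphi(F^N)$, the sum is at most $(LA_N/N)^2$ by (4). By Lemma 3(i), the right side is then at most $10\sqrt r\,L(\mathsf ET_N^r)^{1/r}$. Adding (15) completes the proof. □

Theorems 2 and 5 of Kaňková (2013) derive rates in probability for optimal values from the marginal bound. The exponents are below $1/2-1/r$ under moments of order $r>2$, and equal to $1-1/\nu$ under heavy tails. For convex problems satisfying B.1, Corollary 1 proves these rates without (3), gives them in the mean, and raises the first exponent to $1/2$.

## 5. Conclusion

The reduction to one-dimensional marginals can fail for an individual sample, but under B.1 it is valid on average. For a fixed decision, neglecting dependence costs at most the factor $32/27$. For the optimal value of a convex problem, the best factor has order $\sqrt{\min(n,N)}$. Both results need only first moments, so they cover stable distributions with index greater than one.

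The sharpness of $32/27$ concerns the whole loss distribution, or the whole class B.1. A particular risk measure may admit a smaller constant. For the plain expectation the best constant lies in $[1,32/27]$. Remark 2 gives the value 1 for symmetric losses, but we have not determined it in general. Feasible sets that depend on $F$ are not treated here.

## Appendix

**Proof of Lemma 2.** The case $N=1$ is trivial, so let $N\ge2$ and write $m=m_N$. For $0<p<1$ put
$$\ell_p(t)=\frac12\Big(\frac tp+\frac{1-t}{1-p}\Big).$$
We first show that, at every grid point $p=j/N$ with $1\le j\le N-1$,

$$m(t)\le\frac{32}{27}\,m(p)\,\ell_p(t),\qquad0\le t\le1.\tag{16}$$

Since $m(t)=m(1-t)$ and $m(1)=0$, it suffices to treat $p\le t<1$. Put $l=N-j$.

*Step 1: the adjacent interval.* Let $t=(j+\tau)/N$ with $0\le\tau<1$, and define $y\ge0$ by
$$e^{2y}=\frac{1+\tau/j}{1-\tau/l}.$$
Since $j,l\ge1$,
$$\tau=\frac{e^{2y}-1}{1/j+e^{2y}/l}\ge\tanh y.$$
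We have $\ell_p(t)=\sqrt{(1+\tau/j)(1-\tau/l)}\,\cosh y$, so (9) gives
$$\rho:=\frac{m(t)}{m(p)\ell_p(t)}=\frac{(1+\tau/j)^{j+1/2}(1-\tau/l)^{l-1/2}}{\cosh y}.$$
The logarithmic derivative of the numerator with respect to $\tau$ is
$$\Big(\frac12-\tau\Big)\Big(\frac1{j+\tau}+\frac1{l-\tau}\Big)=(1-2\tau)\frac{dy}{d\tau}.$$
Hence
$$\frac{d\log\rho}{dy}=1-2\tau-\tanh y\le1-3\tanh y.$$
As $\rho=1$ at $y=0$, we obtain, with $v=\tanh y$,
$$\rho\le\frac{e^y}{\cosh^3y}=(1+v)^2(1-v)\le\frac{32}{27}.$$

*Step 2: the next grid point.* Let $p'=(j+1)/N<1$, so that $l\ge2$. By concavity of the logarithm,
$$(j+1)\log\Big(1+\frac1j\Big)-1=\int_0^1\log\Big(1+\frac\tau j\Big)d\tau\le\log\Big(1+\frac1{2j}\Big).$$
By comparing power series,
$$l\log\Big(1-\frac1l\Big)+1=-\sum_{i\ge1}\frac{l^{-i}}{i+1}\le-\sum_{i\ge1}\frac{l^{-i}}{i\,2^i}=\log\Big(1-\frac1{2l}\Big).$$
Adding the two inequalities gives
$$\frac{m(p')}{m(p)}=\Big(1+\frac1j\Big)^{j+1}\Big(1-\frac1l\Big)^l\le\Big(1+\frac1{2j}\Big)\Big(1-\frac1{2l}\Big)\le\ell_p(p').$$

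*Step 3: iteration.* For $0<p\le p'\le t<1$ we have
$$\ell_p(p')\,\ell_{p'}(t)\le\ell_p(t).$$
This is an instance of the inequality $(A+B)(A'+B')\le2(AA'+BB')$, valid for $A\ge B$ and $A'\ge B'$. Apply Step 2 repeatedly, from $p$ to the last grid point not exceeding $t$, and then apply Step 1 once. This proves (16).

The right side of (16) is an affine majorant of $m$, and $\ell_p(p)=1$. Hence $\overline m_N\le\frac{32}{27}m$ at all interior grid points. At $0$ and $1$ both sides vanish.

*Step 4: points outside the grid.* Let $t=(j+\tau)/N$ with $0\le j\le N-1$ and $0<\tau<1$. By (9),
$$\frac{m'(t)}{m(t)}=\frac{1-\tau-t}{t(1-t)}\in\Big[-\frac1{1-t},\frac1t\Big],$$
and therefore
$$\frac{m''(t)}{m(t)}=\Big(\frac{m'(t)}{m(t)}\Big)^2-\frac{j+1}{t^2}-\frac{N-j}{(1-t)^2}\le0.$$
Thus $m$ is concave between consecutive grid points.

Where $\overline m_N=m$ there is nothing to prove. On a component of $\{\overline m_N>m\}$ the function $\overline m_N$ is affine. The grid points divide such a component into intervals on which $\overline m_N-\frac{32}{27}m$ is convex and has nonpositive values at both ends. This function is therefore nonpositive throughout. □
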